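# Multiscale Endpoints: How Far a Replay Buffer Can Be Compressed

Claude

*Autonomous unpublished manuscript*

## Summary

Endpoint Replay (Panahi et al., 2026) replaces old experience by a chain of $n$-step transitions and, in experiments, matches a buffer ten times as large. This paper determines when compression can be free. The answer is set by the *drift* $\eta$: the squared Hellinger distance between the policy to be learned and the policies that acted, averaged over the buffer. Under bounded coverage and realizability, a chain with a fraction $O(\eta\log^2(1/\eta))$ of the states supports control at the minimax rate of the full buffer. No encoding achieves this with a fraction $o(\eta)$.

## Contributions

1. We introduce Multiscale Endpoint Replay and prove that it keeps the full buffer's learning rate at a compression ratio of $1/\eta$, up to logarithms. The environment may be stochastic, the behavior policy may change between episodes, and the function classes may be revealed after compression.

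   **Context:** Panahi et al. (2026) and Ghanem and Ghogho (2026) analyze exact multi-step expectile operators. Their optimality statements need deterministic dynamics, and they do not relate storage to accuracy.

2. We prove that the occupancy ratio of a policy has expected quadratic variation of order $\eta$ per step along recorded trajectories, at every time scale. This is why intermediate states can be dropped.

   **Context:** Occupancy ratios are standard in off-policy evaluation (Liu et al., 2018; Xie et al., 2019), where analyses use their size. We use their regularity in time.

3. We prove a lower bound for arbitrary encodings that matches up to the squared logarithm. We also show that subsets of raw transitions must keep a constant fraction of the buffer, and that a fixed stride with a recency buffer must keep a fraction $\Omega(\sqrt\eta)$.

   **Context:** These two layouts cover reservoir coresets (Isele and Cosgun, 2018) and Endpoint Replay. The bounds are worst-case and hold for every learner.

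## Abstract

How much of a replay buffer does an off-policy learner need? Consider $N$ transitions from episodes of length $H$, temporal-difference errors with conditional second moment at most $\sigma^2$, coverage $C$, and drift $\eta$ between $4/H$ and $1/C$. For two actions, realizable classes of bounded size and enough data, we show that the minimax loss in return with room for $k$ states is
$$\sigma H\sqrt{\frac CN+\frac{C^2\eta}{k}}$$
up to logarithms. The best lossless compression ratio is therefore $1/(C\eta)$, up to logarithms. It is attained by a connected chain of endpoints with a few random cuts at each dyadic scale. The compressor uses no features, value estimates or target policy.

## 1 Introduction

A replay buffer lets an agent learn tomorrow's policy, with tomorrow's representation, from yesterday's experience (Mnih et al., 2015). Most of its memory goes to states. Since neither the policy nor the representation is known when the data is stored, it is unclear which states can be discarded.

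Several lines of work reduce this memory. One selects individual transitions (Isele and Cosgun, 2018). Another consolidates old values into the network (Lan et al., 2023). A third stores policies and regenerates data by further interaction (Zanette and Wainwright, 2022). Closest to us, Panahi et al. (2026) keep every $n$th state together with the reward accumulated in between, so that every bootstrap state begins another stored transition. They offset the bias from the discarded actions with an expectile loss, and they note that this is unsuitable for highly stochastic environments. Ghanem and Ghogho (2026) bound the bias of a related operator. Work on aggregated feedback (Ren and Xie, 2026; Liu et al., 2026) also sums rewards, but retains all the states.

In this paper we find how far any method can go. The table gives the fraction of the buffer needed to keep the full buffer's rate, when coverage and the number of actions are bounded.

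| What is stored | Fraction needed | Result |
|---|---|---|
| Raw transitions, selected without using rewards | $\Omega(1)$ | Theorem 5(b) |
| Fixed-stride endpoints and a recency buffer | $\Omega(\sqrt\eta)$ | Proposition 1 |
| Multiscale endpoints | $O(\eta\log^2(1/\eta))$ | Theorem 3 |
| Any encoding | $\Omega(\eta)$ | Theorem 5(a) |

No smoothness or mixing of the dynamics is assumed. The regime of interest is $1/H\ll\eta\ll1$. There the policies are close at a typical step, yet their trajectory distributions can be nearly disjoint, so that learning must stitch episodes together.

Our proofs use several known ideas. The estimator is a randomized multilevel Monte Carlo scheme (Giles, 2008; Rhee and Glynn, 2015). The learner is the pessimistic max-min rule of Jiang and Huang (2020), which builds on Uehara et al. (2020), with variance terms added. The encoding lower bound adapts the strong data processing argument of Hadar et al. (2019).

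## 2 Problem Formulation

We consider an episodic Markov Decision Process (MDP) with horizon $H$, a finite state space $\mathcal S$ of any size, $A$ actions and a fixed start state $s_0$. States include the time step, so a discount can be absorbed into the rewards. States at time $H$ are terminal. Write $g_{t,l}\doteq r_{t+1}+\dots+r_{t+l}$ and assume $|g_{t,l}|\le B$.

Policies are Markov. A policy $\pi$ has value function $V^\pi$, return $J(\pi)\doteq V^\pi(s_0)$, and probability $d^\pi(s)$ of visiting $s$. For a function $V$ that vanishes at terminal states, the temporal-difference (TD) errors are
$$\delta_{t,l}\doteq g_{t,l}+V(s_{t+l})-V(s_t),\qquad \delta_t\doteq\delta_{t,1}.$$

The buffer holds $K$ episodes, or $N=KH$ transitions. Episode $i$ follows a policy $\mu_i\ge\mu_{\min}>0$, which may depend on everything before that episode. The probability of each action taken is logged. We write $\bar{\mathbb E}$ for the expectation that holds $\mu_1,\dots,\mu_K$ fixed, draws $\mu$ uniformly from them, and runs a fresh episode under $\mu$.

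For a target policy $\pi$, define
$$w^\pi(s)\doteq\frac{d^\pi(s)}{\frac1K\sum_i d^{\mu_i}(s)},\qquad \rho_t\doteq\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad h_t^2\doteq\sum_a\Big(\sqrt{\pi(a|s_t)}-\sqrt{\mu(a|s_t)}\Big)^2,$$
with $0/0=0$. For a function $w$ on states we write $w_t=w(s_t)$. The **drift** and the **second moment of the weights** are
$$\eta(\pi)\doteq\frac1H\bar{\mathbb E}\sum_{t<H}h_t^2,\qquad \Lambda(\pi)\doteq\frac1H\bar{\mathbb E}\sum_{t<H}(w^\pi_t\rho_t)^2\ \ge1 .$$

**Assumption 1.** The learner has finite classes, chosen independently of the data, of policies $\Pi$, of values $\mathcal V$ bounded by $B$ and zero at terminal states, and of weights $\mathcal W$ with range in $[0,C]$. Every $\pi\in\Pi$ has $V^\pi\in\mathcal V$. The TD errors of $V^\pi$ satisfy $\mathbb E[\delta_t^2\mid s_t,a_t]\le\sigma^2$, where $0<\sigma\le3B$.

We call $\pi\in\Pi$ *covered* if $w^\pi$ agrees with a member of $\mathcal W$ on nonterminal states. Only the policy we compete with has to be covered.

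A *compressor* sees the buffer but not the classes. This models a representation that changes after the data is stored. Some restriction of this kind is needed, since a compressor that knew the learning problem could solve it and store the answer.

From the full buffer, a learner can come within order $\sigma H\sqrt{\Lambda/N}$ of the return of a covered policy. In the worst case no learner does better (Theorem 3 with $n=1$, and Theorem 5(b)). We call compression *lossless* if it keeps this rate up to a constant factor.

## 3 Multiscale Endpoint Replay

We first identify what a fixed-stride chain loses. We then explain why little of it has to be restored, and give the complete algorithm.

### 3.1 The missing weight issue

The full buffer provides, for each episode, the weighted TD error
$$Y^\circ(\pi,w,V)\doteq\sum_{t<H}w_t\rho_t\delta_t .$$
It satisfies the doubly robust identity
$$V(s_0)+\bar{\mathbb E}\,Y^\circ(\pi,w,V)=J(\pi)\qquad\text{if }V=V^\pi\text{ or }w=w^\pi. \tag{1}$$
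If $V=V^\pi$, each $\rho_t\delta_t$ has mean zero given $s_t$. If $w=w^\pi$, the expectation becomes that of $\sum_t\delta_t$ under $\pi$, which telescopes.

Over a stretch on which the weight is constant, the sum needs only two endpoints and one reward total, because $\sum_{j<l}\delta_{t+j}=\delta_{t,l}$. Endpoints thus retain the contribution of every step. What they lose is the change of the weight inside the stretch. The compressor cannot cut where the weight changes, since it knows neither $\pi$ nor $w^\pi$.

### 3.2 Occupancy ratios change slowly along trajectories

Consecutive states can be unrelated, and $w^\pi$ can be an irregular function of the state. Nevertheless, **Theorem 1, Appendix A.1** shows that if $w^\pi\le C$, then for any times $0=t_0<t_1<\dots<t_m<H$,
$$\sum_j\bar{\mathbb E}\big(w^\pi_{t_j}-w^\pi_{t_{j-1}}\big)^2\le128\,C^2H\eta(\pi).$$

The reason is a conservation argument. The ratio changes along a trajectory when flows with different ratios merge, and merging lowers its second moment. That moment starts at one, never falls below one, and is raised only by differences between the policies. The argument is in the spirit of classical bounds on Dirichlet forms by entropy rates and by forward-backward martingales (Donsker and Varadhan, 1975; Lyons and Zheng, 1988).

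The bound is the same for fine and coarse grids. Each time scale therefore contributes a small correction, which can be estimated from a small sample.

### 3.3 The Complete Multiscale Endpoint Replay Algorithm

Fix a stride $n=2^L$ that divides $H$. Blocks start at $b=0,n,\dots,H-n$. The scales are the $L$ values $l=1,2,4,\dots,n/2$. Let $\mathcal M(b,l)\doteq\{b+l,b+3l,\dots,b+n-l\}$, which has $n/(2l)$ elements.

> **Algorithm 1.** For each block, using independent randomness:
> 1. Keep time $b$.
> 2. For each scale $l$, draw $m=m(b,l)$ uniformly from $\mathcal M(b,l)$. Keep times $m-l$, $m$ and $m+l$.
> 3. For each $t$ in the block, draw $\xi_t\sim\mathrm{Bernoulli}(q_t)$ with $q_t=\min\{1,\,1/(n\mu(a_t|s_t))\}$. If $\xi_t=1$, keep times $t$ and $t+1$.
>
> For each kept time before $H$, store one *record*: the state, the action and its probability, the reward total up to the next kept time, and which draws selected that time.

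The records of an episode form one connected chain, so they are anchored in the sense of Panahi et al. (2026). Since $\mathbb E[\xi_t\mid s_t]=\sum_a\min\{\mu(a|s_t),1/n\}\le A/n$, the expected number of records is at most
$$(1+3\log_2n+2A)\,N/n. \tag{2}$$
With $n=1$ the full buffer is kept.

From the records of one episode the learner computes, with $m=m(b,l)$,
$$Y(\pi,w,V)\doteq\sum_bw_b\,\delta_{b,n}+\sum_{b,l}\frac n{2l}(w_m-w_{m-l})\,\delta_{m,l}+\sum_t\frac{\xi_t}{q_t}w_t(\rho_t-1)\,\delta_t ,$$
$$U(\pi,w)\doteq\sum_t\frac{\xi_t}{q_t}\Big[w_t^2\rho_t^2+6LC^2n(\sqrt{\rho_t}-1)^2\Big]+n\sum_{b,l}\frac n{2l}(w_m-w_{m-l})^2 .$$
The first sum in $Y$ is a weighted $n$-step TD error. The other two correct for the dropped states and actions. The quantity $U$ is an observable proxy for the variance of $Y$.

Given $\lambda>0$, the learner returns a maximizer $\hat\pi$ over $\Pi$ of
$$\hat J(\pi)\doteq\max_{w\in\mathcal W}\min_{V\in\mathcal V}\Big\{V(s_0)+\frac1K\sum_{i=1}^K\big(Y_i+\lambda Y_i^2-5\lambda\sigma^2U_i\big)\Big\}. \tag{3}$$

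## 4 The impact of compression in control

**Fidelity to the full buffer:** Given the trajectory, $Y$ is an unbiased estimate of $Y^\circ$ for every $\pi$, $w$ and $V$. Identity (1) therefore survives compression, in stochastic environments too. **Theorem 2, Appendix A.2** shows that at $(w^\pi,V^\pi)$ the bound on the variance grows from $\sigma^2H\Lambda(\pi)$ to $\sigma^2H\Gamma(\pi)$, where
$$\Gamma(\pi)\doteq\Lambda(\pi)+134\,C^2\eta(\pi)\,n\log_2n .$$

**Policy learning:** **Theorem 3, Appendix A.3** shows that, with $\lambda$ tuned, a covered policy $\pi$ satisfies
$$J(\pi)-J(\hat\pi)\le13\,\sigma H\sqrt{\Gamma(\pi)\,\iota/N}+\text{a term of order }1/K$$
with high probability. Here $\iota$ is logarithmic in the class sizes. Compression is lossless whenever $n\log_2n=O(\Lambda/(C^2\eta))$. The policy $\pi$ may be optimal for the MDP.

**Deterministic targets:** For a deterministic policy, $N\eta$ is at most twice the expected number of recorded actions that disagree with it. For bounded $C$ and $A$, and up to logarithms, one record per episode and one per disagreement then suffice. The compressor need not know where the disagreements are. For $\epsilon$-greedy data, a fraction $O(\epsilon\log^2(1/\epsilon))$ serves every covered deterministic policy, however far it is from the greedy one (**Corollary 1**). A fraction $\Omega(\epsilon)$ is necessary (**Theorem 5(c)**).

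**Linear TD without a weight class:** With linear features, $Y$ can be used directly in off-policy least-squares TD (LSTD; Bradtke and Barto, 1996). **Theorem 4, Appendix A.4** compares its asymptotic variance with that of LSTD on the full buffer, instance by instance. It needs no bound on $w^\pi$ and no weight class. If the policies are within $\chi^2$-divergence $\chi$ at every state, and the second moments of the TD errors are of one order, the variance grows by a factor $1+O(n^2\chi)$.

## 5 Limits for other compressors

**Arbitrary encodings:** **Theorem 5(a), Appendix B.2** shows that a compressor with as many bits as $k$ states forces a loss of order $\sigma HC\sqrt{\eta/k}$. This includes learned codes, generative models and synthetic transitions, and it holds for arbitrarily large states. When $w^\pi_t\rho_t\le C$, the smallest lossless fraction therefore lies between orders $C\eta$ and $C\eta\log^2(2/(C\eta))$ (**Corollary 2**).

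**Raw transitions:** Keeping $k$ transitions, selected without using rewards, is in the worst case no better than having collected only $k$ (**Theorem 5(b)**). This covers recency, reservoir and interval sampling, and the retention of whole episodes. The gain comes from summing over the discarded steps.

**A single stride:** A fixed stride misses decisions whose effect on the state disappears before the next endpoint. A recency buffer can supply this information, but the two together need a fraction $\Omega(\sqrt\eta)$ of the data (**Proposition 1, Appendix B.3**). No choice of stride or loss function makes that layout optimal.

## 6 Conclusion

We showed that the compressibility of a replay buffer is governed by policy drift, and that chained endpoints with cuts at every dyadic scale are optimal up to a squared logarithm.

The results have limits. Losslessness refers to the worst case under a uniform bound on the second moment of the TD errors. A full buffer can do better on particular problems, such as those whose noise sits in a few steps. The lower-order term in Theorem 3 is negligible only after polynomially many episodes, and rule (3) need not be computationally efficient. The constants are too large to certify the tenfold compression seen in experiments. We leave open whether the squared logarithm is necessary, and whether the factor $n^2$ in Theorem 4 can be improved.

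### Broader Impact Statement

This work is theoretical. It may help reduce the memory used by learning agents, but its assumptions should be checked before any data is deleted.

---

# Supplementary Materials

## A Theory for multiscale endpoints

We use the following facts at a state $s_t$, with $a_t\sim\mu>0$.

1. **[Moments]** $\mathbb E[\rho_t\mid s_t]=1$, $\ \mathbb E[\sqrt{\rho_t}\mid s_t]=1-h_t^2/2$, and $\mathbb E[(\sqrt{\rho_t}-1)^2\mid s_t]=h_t^2$.
2. **[Distances]** $\|\pi-\mu\|_1^2\le4h_t^2$ by Cauchy–Schwarz. Since $\pi-\mu$ sums to zero, $\|\pi-\mu\|_2^2\le\frac12\|\pi-\mu\|_1^2\le2h_t^2$.

### A.1 Quadratic variation of occupancy ratios

The first lemma is a known subadditivity property (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 1 (Hellinger Subadditivity).** For $t<t'$ let $Z=\prod_{t\le j<t'}\sqrt{\rho_j}$. Under $\mu$,
$$\mathbb E(Z-1)^2\le\tfrac{15}2\,\mathbb E\sum_{t\le j<t'}h_j^2 .$$

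*Proof.* Let $D=\mathbb E\sum_{t\le j<t'}h_j^2$ and $Z_j=\prod_{t\le i<j}\sqrt{\rho_i}$. Then $Z_j^2$ is a martingale with mean one. Given the history up to $s_j$, the mean of $Z_{j+1}$ is $Z_j(1-h_j^2/2)$.

Let $T$ be the first $j\le t'$ with $Z_j>3$, or $t'$ if there is none. Optional stopping gives $\mathbb EZ_T^2=1$ and
$$1-\mathbb EZ_T=\tfrac12\mathbb E\sum_{t\le j<T}Z_jh_j^2\le\tfrac32D .$$
Hence $\mathbb E(Z_T-1)^2=2(1-\mathbb EZ_T)\le3D$.

If $Z_T\le3$ then $Z=Z_T$. If $Z_T>3$ then $Z_T\le\frac34(Z_T-1)^2$. In both cases $Z\ge Z_T-\frac34(Z_T-1)^2$. So $1-\mathbb EZ\le\frac32D+\frac94D=\frac{15}4D$. The claim follows from $\mathbb E(Z-1)^2=2(1-\mathbb EZ)$. ∎

**Theorem 1.** Suppose $w^\pi\le C$ on nonterminal states. For any $0=t_0<\dots<t_m<H$,
$$\sum_{j=1}^m\bar{\mathbb E}\big(w^\pi_{t_j}-w^\pi_{t_{j-1}}\big)^2\le128\,C^2H\eta(\pi).$$

*Proof.* **Step 1: one increment.** Fix $t<t'<H$. Put $x=w^\pi_t$ and $y=w^\pi_{t'}$, and let $Z$ be as in Lemma 1. Weighting $\bar{\mathbb E}$ by $xZ^2$ gives $s_t$ its law under $\pi$ and makes the actions up to time $t'$ follow $\pi$. Therefore
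$$\bar{\mathbb E}[xZ^2y]=\mathbb E_\pi[y]=\bar{\mathbb E}y^2,\qquad\bar{\mathbb E}[xZ^2x]=\bar{\mathbb E}x^2 .$$
It follows that $\bar{\mathbb E}[x(y-x)(Z^2-1)]=\bar{\mathbb E}[y(y-x)]$.

Let $Q=\bar{\mathbb E}(y-x)^2$ and $e=\bar{\mathbb E}(Z-1)^2$. We use $(y-x)^2=x^2-y^2+2y(y-x)$, then $Z^2-1=(Z-1)^2+2(Z-1)$ with $x(y-x)\le C^2/4$ and Cauchy–Schwarz:
$$\begin{aligned}
Q&=\bar{\mathbb E}x^2-\bar{\mathbb E}y^2+2\bar{\mathbb E}[x(y-x)(Z^2-1)]\\
&\le\bar{\mathbb E}x^2-\bar{\mathbb E}y^2+\tfrac12C^2e+4C\sqrt{Qe}.
\end{aligned}$$
Since $4C\sqrt{Qe}\le Q/2+8C^2e$, we obtain
$$Q\le2(\bar{\mathbb E}x^2-\bar{\mathbb E}y^2)+17C^2e .$$

**Step 2: summing.** Over the given times, the first terms telescope to $2(1-\bar{\mathbb E}(w^\pi_{t_m})^2)$. This is at most zero because $\bar{\mathbb E}w^\pi_{t_m}=1$. Lemma 1, applied to each $\mu_i$, bounds the sum of the terms $e$ by $\frac{15}2H\eta(\pi)$. Finally, $17\cdot\frac{15}2<128$. ∎

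### A.2 Variance of the compressed TD error

For $m\in\mathcal M(b,l)$ write $\Delta_m=w_m-w_{m-l}$. The time $m$ determines $b$ and $l$. Let
$$\Phi\doteq\sum_{b,l}\sum_{m\in\mathcal M(b,l)}\Delta_m^2 .$$

**Lemma 2 (Dyadic Decomposition).** Fix any $\pi$, any real-valued $w$ and any $V$. Given the trajectory, $Y$ has mean $Y^\circ$ and variance at most
$$\sum_{b,l}\frac n{2l}\sum_{m\in\mathcal M(b,l)}\Delta_m^2\delta_{m,l}^2+n\sum_t\mu(a_t|s_t)\,w_t^2(\rho_t-1)^2\delta_t^2 . \tag{4}$$

*Proof.* For $t$ in block $b$ let $t_l=l\lfloor t/l\rfloor$, so that $t_1=t$ and $t_n=b$. If $t_l\in\mathcal M(b,l)$ then $t_{2l}=t_l-l$. Otherwise $t_{2l}=t_l$. Telescoping over scales gives
$$w_t=w_b+\sum_l\sum_{m\in\mathcal M(b,l)}\mathbb I(m\le t<m+l)\,\Delta_m .$$
Multiplying by $\delta_t$ and summing over $t$,
$$\sum_tw_t\delta_t=\sum_bw_b\delta_{b,n}+\sum_{b,l}\sum_{m\in\mathcal M(b,l)}\Delta_m\delta_{m,l}.$$
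This is the conditional mean of the first two sums in $Y$. The third has conditional mean $\sum_tw_t(\rho_t-1)\delta_t$, so the total is $Y^\circ$.

The draws are independent given the trajectory, so their variances add. Bounding the variance of each draw of $m$ by its second moment gives the first part of (4). The second part follows from $\mathrm{Var}(\xi_t/q_t)=1/q_t-1\le n\mu(a_t|s_t)$. ∎

**Lemma 3 (Variance Proxy).** Let $\pi\in\Pi$, $V=V^\pi$ and $0\le w\le C$. Under Assumption 1 and any behavior policy $\mu>0$, we have $\mathbb EY=0$ and
$$\mathbb E(Y^\circ)^2\le\sigma^2\mathbb E\sum_tw_t^2\rho_t^2,\qquad\mathbb E(Y-Y^\circ)^2\le\sigma^2n\,\mathbb E\Big[\Phi+6LC^2\sum_th_t^2\Big].$$
The two right-hand sides add up to $\sigma^2\mathbb EU$. In particular $\mathbb EY^2\le\sigma^2\mathbb EU$.

*Proof.* The terms $w_t\rho_t\delta_t$ are martingale differences. With Lemma 2, this gives the mean and the first bound. If $n=1$ then $Y=Y^\circ$, so for the second bound we may assume $L\ge1$.

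Let $\beta_t=\mathbb E_\mu[\delta_t\mid s_t]$. The quantity $\mathbb E[\delta_t\mid s_t,a]$ has absolute value at most $\sigma$ and averages to zero under $\pi$. Hence
$$\beta_t^2\le\sigma^2\|\pi-\mu\|_1^2\le4\sigma^2h_t^2 .$$
Split $\delta_{m,l}$ into $\sum_t(\delta_t-\beta_t)$ and $\sum_t\beta_t$, both over $m\le t<m+l$. The history up to $s_m$ determines $\Delta_m$. Given that history, the first sum has second moment at most $l\sigma^2$. Thus
$$\begin{aligned}
\mathbb E[\Delta_m^2\delta_{m,l}^2]&\le2l\sigma^2\,\mathbb E\Delta_m^2+2l\,\mathbb E\Big[\Delta_m^2\sum_{m\le t<m+l}\beta_t^2\Big]\\
&\le2l\sigma^2\,\mathbb E\Delta_m^2+8l\sigma^2C^2\,\mathbb E\sum_{m\le t<m+l}h_t^2 .
\end{aligned}\tag{5}$$
The intervals at one scale are disjoint. The first part of (4) therefore has mean at most $\sigma^2n\,\mathbb E[\Phi+4LC^2\sum_th_t^2]$.

Given $s_t$, the $t$-th term of the second part has mean at most
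$$\sigma^2n\,w_t^2\,\|\pi-\mu\|_2^2\le2\sigma^2C^2n\,h_t^2 . \tag{6}$$
Since $4L+2\le6L$, the second bound follows.

The formula for $\mathbb EU$ follows by averaging over the draws and using fact 1. Finally, $\mathbb EY^2=\mathbb E(Y^\circ)^2+\mathbb E(Y-Y^\circ)^2$ by Lemma 2. ∎

**Theorem 2.** Under Assumption 1, let $\pi$ be covered, and take $w=w^\pi$ and $V=V^\pi$. Then
$$\bar{\mathbb E}(Y-Y^\circ)^2\le134\,\sigma^2C^2H\eta(\pi)\,n\log_2n,\qquad \bar{\mathbb E}Y^2\le\sigma^2\,\bar{\mathbb E}U\le\sigma^2H\Gamma(\pi).$$

*Proof.* For each scale $l$, apply Theorem 1 to the multiples of $l$ below $H$. This gives $\bar{\mathbb E}\Phi\le128LC^2H\eta(\pi)$. Now average Lemma 3 over $\mu_1,\dots,\mu_K$. ∎

### A.3 Policy learning from the compressed buffer

Let $\kappa=\max\{n,1/\mu_{\min}\}$ and $R=6BCH\kappa$. For $p\in(0,1)$ let $\iota=\ln(3|\Pi||\mathcal W||\mathcal V|/p)$.

**Theorem 3.** Suppose Assumption 1 holds and $0<\lambda\le1/(8R)$. With probability at least $1-p$, every covered $\pi$ satisfies
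$$J(\pi)-J(\hat\pi)\le10\lambda\sigma^2H\,\Gamma(\pi)+\frac{3\iota}{\lambda K}.$$
In particular, fix $\Gamma\ge1$ and set $\lambda=\min\{1/(8R),\sqrt{\iota/(\sigma^2N\Gamma)}\}$. Then every covered $\pi$ with $\Gamma(\pi)\le\Gamma$ satisfies
$$J(\pi)-J(\hat\pi)\le13\,\sigma H\sqrt{\frac{\Gamma\iota}N}+\frac{24R\iota}K .$$

*Proof.* **Step 1: ranges.** We have $|\delta_{t,l}|\le3B$, $\ \rho_t\le\kappa$, $\ \max\{\rho_t,1\}/q_t\le\kappa$, and $\sum_ln/(2l)=n-1$. Therefore
$$|Y|\le3BCH(1+\kappa)\le R,\qquad U\le(6L+2)HC^2\kappa^2\le4H^2C^2\kappa^2 .$$
The last inequality uses $6L+2\le4n\le4H$. Since $\sigma\le3B$, we get $\sigma^2U\le R^2$. Put $y_i=\lambda Y_i$ and $u_i=\lambda^2\sigma^2U_i$. Then $|y_i|\le1/8$ and $0\le u_i\le1/64$.

**Step 2: concentration.** Let $\mathbb E_i$ condition on everything before episode $i$. If adapted variables $z_i$ satisfy $\mathbb E_ie^{z_i}\le1$, then Markov's inequality gives $\sum_iz_i\le\iota$ with probability at least $1-e^{-\iota}$. We use three choices of $z_i$.

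(i) For $V=V^\pi$ and any $w\in\mathcal W$, take $z_i=y_i+y_i^2-5u_i$. Then $|z_i|\le1$ and
$$z_i^2\le2(9/8)^2y_i^2+50u_i^2\le3y_i^2+u_i .$$
By $e^z\le1+z+z^2$ and Lemma 3,
$$\mathbb E_ie^{z_i}\le1+\mathbb E_iy_i+4\mathbb E_iy_i^2-4\mathbb E_iu_i\le1 .$$

(ii) For any $(\pi,w,V)$, take $z_i=\mathbb E_iy_i-y_i-y_i^2$. As in Fan et al. (2015), we use $e^{-y-y^2}\le1-y$ for $y\le1/2$. This gives $\mathbb E_ie^{z_i}\le e^{\mathbb E_iy_i}(1-\mathbb E_iy_i)\le1$.

(iii) For any $(\pi,w)$, take $z_i=5u_i-10\mathbb E_iu_i$. The condition holds because $e^{5u_i}\le1+10u_i$.

By a union bound, with probability at least $1-p$ all these sums are at most $\iota$, for all members of the classes. We work on this event.

**Step 3: comparison.** Choosing $V=V^\pi$ in the minimum of (3) and using (i),
$$\hat J(\pi)\le J(\pi)+\frac\iota{\lambda K}\qquad\text{for all }\pi\in\Pi .$$

For each fixed $(\pi,w,V)$ we have $\frac1K\sum_i\mathbb E_iY_i=\bar{\mathbb E}Y$, and likewise for $U$. By (ii) and (iii), the expression in braces in (3) is at least
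$$V(s_0)+\bar{\mathbb E}Y-10\lambda\sigma^2\,\bar{\mathbb E}U-\frac{2\iota}{\lambda K}.$$
This holds for all $w\in\mathcal W$ at once. For a covered $\pi$ we may therefore take $w=w^\pi$, even though $w^\pi$ depends on the realized behavior policies.

By Lemma 2 and (1), the first two terms then sum to $J(\pi)$ for every $V$. By Theorem 2,
$$\hat J(\pi)\ge J(\pi)-10\lambda\sigma^2H\Gamma(\pi)-\frac{2\iota}{\lambda K}.$$
The first claim follows from $\hat J(\hat\pi)\ge\hat J(\pi)$. The second follows by substituting $\lambda$ and using $1/\lambda\le8R+\sqrt{\sigma^2N\Gamma/\iota}$. ∎

**Corollary 1.** Let $H\ge2$ be a power of two, and let $\pi$ be deterministic and covered.

(a) Suppose $\sum_i\mathbb E_{\mu_i}\#\{t:a_t\ne\pi(s_t)\}\le F$. Let $n\le H$ be the largest power of two with $2C^2Fn\log_2n\le N$. Then $\Gamma(\pi)\le135\Lambda(\pi)$, and the expected number of records is
$$O\big((K+C^2F\log H)(A+\log H)\big).$$

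(b) Suppose every $\mu_i$ is $\epsilon$-greedy, with $1/H\le\epsilon\le1/2$. Let $n$ be the largest power of two with $\epsilon n\log_2n\le1$. Put $\Lambda_0=\frac1H\bar{\mathbb E}\sum_t\rho_t^2$, so that the full buffer has $\Lambda(\pi)\le C^2\Lambda_0$. Then $\Gamma(\pi)\le269\,C^2\Lambda_0$, and the expected number of records is $O(\epsilon N\log^2(1/\epsilon))$.

*Proof.* Let $\mu_*=\mu(\pi(s_t)|s_t)$. Then $h_t^2=2-2\sqrt{\mu_*}\le2(1-\mu_*)$.

(a) This gives $N\eta(\pi)\le2F$, so $\Gamma(\pi)\le\Lambda(\pi)+134\le135\Lambda(\pi)$. Either $n=H$, or maximality gives $N/n<4C^2F\log_2H$. Now apply (2).

(b) Either $\mu_*\ge1-\epsilon$ or $\mu_*\le\epsilon$. In both cases $h_t^2\le2\epsilon/\mu_*=2\epsilon\,\mathbb E[\rho_t^2\mid s_t]$. So $\eta(\pi)\le2\epsilon\Lambda_0$, which bounds $\Gamma(\pi)$. Also $\mathbb E[\xi_t\mid s_t]\le1/n+\epsilon$, so at most $(3+3L)N/n+2\epsilon N$ records are expected. Maximality gives $1/n<2\epsilon(L+1)$. ∎

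### A.4 Least-squares TD with arbitrary features

Here all episodes follow one policy $\mu$. Let $\phi$ be a feature map that vanishes at terminal states. Compressed LSTD solves the linear equations
$$\sum_iY_i(\pi,\phi_j,\phi^\top\theta)=0\qquad\text{for every coordinate }j,$$
and estimates $J(\pi)$ by $\phi(s_0)^\top\hat\theta$. For $n=1$ this is off-policy LSTD on the full buffer.

**Theorem 4.** Assume the following.

- The span of $\phi$ contains $V^\pi$ and the indicator of the nonterminal states.
- The matrix $\mathbf A=\mathbb E\sum_t\rho_t\phi(s_t)(\phi(s_t)-\phi(s_{t+1}))^\top$ is invertible.
- The TD errors of $V^\pi$ satisfy $0<\sigma_0^2\le\mathbb E[\delta_t^2\mid s_t,a_t]\le\sigma^2$.
- At every state, $\mathbb E[(\rho_t-1)^2\mid s_t]\le\chi\le1/n$.

Then $\sqrt K(\phi(s_0)^\top\hat\theta-J(\pi))$ converges in law to a centered normal variable with variance $\Sigma_n$, and
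$$\Sigma_n\le\big(1+7n^2\chi\,\sigma^2/\sigma_0^2\big)\,\Sigma_1 .$$

*Proof.* **Step 1: the limit.** Let $w(s)=\phi(s_0)^\top\mathbf A^{-1}\phi(s)$. The quantity $Y$ is linear in its weight and affine in $\theta$. By Lemma 2 and the law of large numbers, the matrix of the averaged equations tends to $\mathbf A$. The central limit theorem and Slutsky's lemma give the normal limit, with $\Sigma_n=\mathbb EY(\pi,w,V^\pi)^2$.

Put $W=\mathbb E\sum_{t<H}w_t^2$. Then
$$\Sigma_1=\mathbb E\sum_tw_t^2\rho_t^2\delta_t^2\ge\sigma_0^2W,\qquad \Sigma_n-\Sigma_1=\mathbb E(Y-Y^\circ)^2 .$$

**Step 2: variation of $w$.** By the definition of $w$, every $f$ in the span of $\phi$ satisfies
$$\mathbb E\sum_t\rho_tw_t\big(f(s_t)-f(s_{t+1})\big)=f(s_0).$$
Taking $f$ to be the indicator gives $\mathbb Ew_{H-1}=1$. Now take $f=w$, and use
$$2w_t(w_t-w_{t+1})=w_t^2-w_{t+1}^2+(w_{t+1}-w_t)^2 .$$
With $Q=\mathbb E\sum_{t<H-1}(w_{t+1}-w_t)^2$, we get
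$$Q=2w_0-w_0^2-\mathbb Ew_{H-1}^2+2\,\mathbb E\sum_{t<H-1}(\rho_t-1)w_t(w_{t+1}-w_t).$$
Since $2w_0-w_0^2\le1\le\mathbb Ew_{H-1}^2$, Cauchy–Schwarz gives $Q\le2\sqrt{\chi WQ}$. Hence $Q\le4\chi W$. Another application of Cauchy–Schwarz gives $\mathbb E\Phi\le\sum_llQ\le4n\chi W$.

**Step 3: the added variance.** The first inequality of (5) and the left side of (6) need no bound on $w$. Here $\beta_t^2\le\sigma^2\chi$ and $l\chi\le1/2$, so
$$\mathbb E[\Delta_m^2\delta_{m,l}^2]\le3l\sigma^2\,\mathbb E\Delta_m^2 .$$
Also $\|\pi-\mu\|_2^2\le\chi$. By (4),
$$\Sigma_n-\Sigma_1\le\tfrac32\sigma^2n\,\mathbb E\Phi+\sigma^2n\chi W\le7\sigma^2n^2\chi W .$$
Combining this with $\Sigma_1\ge\sigma_0^2W$ proves the claim. ∎

## B Lower bounds

**Definition 1.** A *$(C,\eta)$-problem* has actions $\pm1$, the uniform behavior policy and $B=\sigma H$. Its classes satisfy Assumption 1, with $|\Pi|=2$, $|\mathcal W|\le2$ and $|\mathcal V|\le4$. Both policies are covered and satisfy $w^\pi_t\rho_t\le C$ and $\eta(\pi)\le\eta$. In particular $\Lambda(\pi)\le C$.

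**Definition 2.** A compressor has *capacity $k$* if it maps the buffer, possibly at random, to one of at most $|\mathcal S|^k$ messages. A learner receives the message and the classes, and returns any Markov policy $\hat\pi$. Its *loss* is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$.

### B.1 Two information inequalities

**Lemma 4 (Sign Testing).** Consider problems indexed by a uniform sign $\omega$ and an independent parameter $\vartheta$. Suppose that $J_{-,\vartheta}(\pi)=-J_{+,\vartheta}(\pi)$ for every policy $\pi$, and that the best policy in $\Pi$ always has return at least $g$. Let $P_\omega$ be the joint law of $\vartheta$ and the learner's inputs. For any law $P_0$, the loss is at least $g$ with probability at least
$$\tfrac12-\max_\omega\mathrm{TV}(P_\omega,P_0).$$

*Proof.* The two events $\{J_{\omega,\vartheta}(\hat\pi)\le0\}$ cover the sample space, so their $P_0$-probabilities average at least $1/2$. Passing from $P_0$ to $P_\omega$ lowers each by at most the total variation distance. ∎

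**Lemma 5 (Information Contraction).** Let $M\ge2$ and $|\Delta|\le1$. Let $(O_e,T_e)$ be finitely many independent pairs. Each $O_e=(x_e,y_e)$ is uniform on $[M]\times\{\pm1\}$. Given $O_e$, the table $T_e\in\{\pm1\}^M$ has density $1+\Delta y_eT_e(x_e)$ with respect to the uniform law. If $X$ is conditionally independent of $T=(T_e)$ given $O=(O_e)$, then
$$I(X;T)\le\frac{4\Delta^2}{\ln M}\,I(X;O).$$

*Proof.* **Step 1: one pair.** Let $u$ be the uniform law on $[M]\times\{\pm1\}$, and let $\nu$ be any other law on that set. If $O_e\sim\nu$, then $T_e$ has density
$$1+\Delta\sum_x\big(\nu(x,1)-\nu(x,-1)\big)T_e(x).$$
Its KL divergence from the uniform law is at most its $\chi^2$-divergence, which is at most $2\Delta^2\|\nu-u\|_2^2$.

Let $\psi(t)=t\ln t-t+1$. Taylor's formula gives
$$\frac{\psi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds,$$
which is nonincreasing in $t$. Since $\nu/u\le2M$,
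$$\mathrm{KL}(\nu\|u)=\sum u\,\psi(\nu/u)\ge\frac{2M\,\psi(2M)}{(2M-1)^2}\|\nu-u\|_2^2\ge(\ln(2M)-1)\|\nu-u\|_2^2 .$$
For $M\ge2$ we have $\ln(2M)-1\ge\frac12\ln M$. So the channel contracts KL divergence from the uniform law by the factor $c=4\Delta^2/\ln M$. Averaging over the values of a variable $S$, we get $I(S;T_e)\le c\,I(S;O_e)$ whenever $S-O_e-T_e$ is a Markov chain.

**Step 2: many pairs.** This is the standard tensorization (Ahlswede and Gács, 1976). By independence of the pairs, Step 1 and data processing,
$$\begin{aligned}
I(X;T)=\sum_eI(X,T_{<e};T_e)&\le c\sum_eI(X,T_{<e};O_e)\\
&\le c\sum_eI(X,O_{<e};O_e)=c\,I(X;O).
\end{aligned}$$
∎

### B.2 Arbitrary encodings and raw transitions

**Theorem 5.** In (a) and (b), let $C\ge4$, $\ 4/H\le\eta\le1/C$ and $k\ge CH^2$. For every $N$ there is a state space, which can be taken arbitrarily large, on which the following hold.

(a) For every compressor of capacity $k$ and every learner, some $(C,\eta)$-problem has loss at least $\frac1{400}\sigma HC\sqrt{\eta/k}$ with probability at least $1/3$.

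(b) Suppose the compressor keeps a subset of the transitions, of expected size at most $k$, selected without using rewards. For every learner, some $(C,\eta)$-problem has loss at least $\frac1{64}\sigma H\sqrt{C/k}$ with probability at least $1/3$. With $k=N$ this applies to the full buffer, and hence to every compressor.

(c) Let $H\ge2$, $k\ge1$ and $\epsilon\in(0,1]$. Statement (a) holds with the bound $\frac1{64}\sigma H/\sqrt k$ for two-action problems that have an $\epsilon$-greedy behavior policy, two deterministic target policies with $w^\pi\equiv1$, and classes as in Definition 1.

In (c) we have $\Lambda\le2/\epsilon$. Matching the full buffer's rate there requires $k=\Omega(\epsilon N)$.

*Proof.* **Step 1: the MDPs.** Let $t_*=\lfloor\log_2(C/2)\rfloor$ and $G=2^{t_*}\in(C/4,C/2]$. Note that $1\le t_*\le H/2$.

Before time $t_*$, the state is the list of actions taken so far and rewards are zero. These actions select one of $G$ *rooms*. For $t_*\le t<H$, the state consists of the time, the room, and fresh independent uniform labels $z_t\in[8N^2]$ and $x_t\in[M]$. Any $M\ge16HGN^2$ will do, and then $|\mathcal S|\le M^2$.

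In a room, the reward is $\pm\sigma/2$, independent of the next labels, with mean
$$\tfrac\sigma2\,\omega\Delta f(s_t,a_t).$$
Here $\omega$ is a uniform sign, and $|f|\le1$ and $\Delta\le1/H$ are chosen below. A distinguished room $j_*$ is drawn uniformly. The dynamics do not depend on $\omega$, so every return is odd in $\omega$.

In each part we give two policies $\pi_\pm$. The class $\mathcal W$ holds their occupancy ratios, and $\mathcal V$ holds their value functions under both signs. The classes therefore do not depend on $\omega$.

Each policy moves deterministically toward one room, and acts uniformly off that path and in the other rooms. So $w^\pi_t\rho_t\le2G\le C$. The steps before $t_*$ contribute at most $\sum_t2^{-t}(2-\sqrt2)\le2$ to $H\eta(\pi)$.

Each policy will have a constant mean reward within each room. For $t\ge t_*$ the TD error is then a reward minus that mean, so $|\delta_t|\le\sigma$. For $t<t_*$ it is a difference of two values, so $|\delta_t|\le\sigma\Delta H\le\sigma$. Thus Assumption 1 holds.

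**Step 2: the problems for (a).** Draw a uniformly random function $\theta:[8N^2]\times[M]\to\{\pm1\}$. Let $f(s,a)=\theta(z,x)\,a$ in room $j_*$, and $f=0$ elsewhere. Both policies go to $j_*$, where
$$\pi_\pm(a|s)=\frac{1\pm\alpha\,\theta(z,x)\,a}2,\qquad\alpha^2=\frac{G\eta}2\le\frac14,\qquad\Delta^2=\frac G{256k}.$$
In that room $h_t^2\le\alpha^2$. Hence $H\eta(\pi_\pm)\le2+H\alpha^2/G\le H\eta$, and these are $(C,\eta)$-problems. The better policy has return
$$\tfrac\sigma2\Delta\alpha(H-t_*)\ge\frac{\sigma HG}{64\sqrt2}\sqrt{\frac\eta k}\ge\frac{\sigma HC}{400}\sqrt{\frac\eta k}.$$

**Step 3: the information in the message.** Let $\Xi$ consist of all actions, all labels $z$, and the compressor's random seed. It is independent of $(\omega,j_*,\theta)$. With probability at least $15/16$, the labels $z$ in the buffer are distinct. Condition on such a value of $\Xi$, and reveal $\Xi$, $j_*$ and $\theta$ to the learner.

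For each recorded step $e$ in a room, let $T_e=\theta(z_e,\cdot)$ and $O_e=(x_e,y_e)$. Here $y_e$ is the action times the sign of the reward. Given $\omega$ and $j_*$, the pairs $(O_e,T_e)$ are independent. In room $j_*$ they have the law of Lemma 5, with $\omega\Delta$ in place of $\Delta$. Elsewhere $O_e$ and $T_e$ are independent and uniform.

In particular, $O$ is uniform whatever $\omega$ and $j_*$ are. The message $X$ is a function of $O$, so its law does not depend on them either. Let $P_0$ be the law under which $j_*$, $\theta$ and $X$ are independent, with their true marginals.

Write $O^j$ and $T^j$ for the variables of room $j$. When $j_*=j$, the entries of $\theta$ outside $T^j$ are independent of $(O,T^j)$. By Lemma 5,
$$\mathrm{KL}(P_\omega\|P_0)=\frac1G\sum_jI(X;T^j\mid j_*=j)\le\frac{4\Delta^2}{G\ln M}\sum_jI(X;O^j).$$
The $O^j$ are independent, so
$$\sum_jI(X;O^j)\le I(X;O)\le k\ln|\mathcal S|\le2k\ln M .$$
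The divergence is therefore at most $8\Delta^2k/G=1/32$. Pinsker's inequality gives $\mathrm{TV}(P_\omega,P_0)\le1/8$.

By Lemma 4, the stated loss occurs with probability at least $\frac{15}{16}\cdot\frac38>\frac13$, on average over the problems. It does so on at least one of them.

**Step 4: part (b).** Let $j'_*$ be the room that differs from $j_*$ only in the last action. Let $f=1$ in $j_*$, $f=-1$ in $j'_*$, and $f=0$ elsewhere. The policies $\pi_+$ and $\pi_-$ go to these two rooms and then act uniformly, so $H\eta(\pi_\pm)\le2$. Take $\Delta^2=G/(64k)$. The better policy has return at least
$$\sigma H\Delta/4\ge\tfrac1{64}\sigma H\sqrt{C/k}.$$

Reveal $j_*$, all states and actions, the selected subset and its rewards. Let $P_0$ be the law of these when $\Delta=0$. States, actions and the subset are independent of $j_*$. So the expected number of selected transitions in the two rooms is at most $2k/G$.

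Each such reward adds at most $\Delta^2$ to the divergence. Thus $\mathrm{KL}(P_\omega\|P_0)\le2k\Delta^2/G=1/32$, and Lemma 4 gives probability at least $3/8$.

**Step 5: part (c).** Use the construction of (a), with one initial step that leads to a single room. Set $G=1$, $\alpha=1$ and $\Delta^2=1/(256k)$. Let $\mu(1|s)=1-\epsilon/2$ at every state, and let both policies take action $1$ at $s_0$.

The TD error at $s_0$ is now zero, so the condition $\Delta\le1/H$ is not needed. Step 3 applies unchanged, because the actions are still independent of the labels and of $\theta$. The better policy has return at least $\sigma H\Delta/4=\sigma H/(64\sqrt k)$. ∎

**Corollary 2.** Let $H$ be a power of two, $C\ge4$ and $4/H\le\eta\le1/C$. Let $N$ exceed a sufficiently large polynomial in $H$ and $C$. On $(C,\eta)$-problems, at failure probability $1/4$, the minimax loss from the full buffer is $\Theta(\sigma H\sqrt{C/N})$. Keeping this rate requires capacity $\Omega(C\eta N)$. Algorithm 1 keeps it with
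$$O\big(C\eta N\log^2(2/(C\eta))\big)\ \text{ records}.$$

*Proof.* The full buffer's rate follows from Theorem 3 with $n=1$ and Theorem 5(b) with $k=N$. The capacity bound follows from Theorem 5(a), applied with $\max\{k,CH^2\}$ in place of $k$.

For the last claim, let $n$ be the largest power of two with $C\eta\,n\log_2(2n)\le1$. Then $n\le H$ and $\Gamma(\pi)\le135C$, so Theorem 3 gives the rate. Maximality gives $1/n<2C\eta\log_2(4n)$, and (2) gives the expected count. The number of times with $\xi_t=1$ is binomial, so the count also holds with high probability. ∎

On the problems of Theorem 5, a record takes $O(\log|\mathcal S|)$ bits. The two bounds are therefore in the same units.

### B.3 A fixed stride with a recency buffer

**Proposition 1.** Let $n\ge2$ divide $H$, and let $0<\eta\le1$. Let $k_r\ge n^2$ be a multiple of $H$. Suppose the last $k_r$ transitions are stored in full, and earlier episodes are stored only as tuples $(s_b,a_b,g_{b,n},s_{b+n},a_{b+n})$. For every learner and every $N\ge k_r$, some $(2,\eta)$-problem has loss at least
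$$\frac{\sigma H}{24}\sqrt{\frac{\min\{1,\eta n\}}{k_r}}$$
with probability at least $1/3$. For large $N$, this layout is therefore lossless only if it stores $\Omega(\sqrt\eta\,N)$ tuples.

*Proof.* In each block, let there be a single state at time $b$ and a single state at time $b+1$. The states at times $b+2,\dots,b+n-1$ record the action $y=a_{b+1}$. The first reward of the block is zero. Given $y$, the other $n-1$ rewards are independent, equal to $\pm\sigma/2$, with mean $\frac\sigma2\omega\Delta y$. Here $\Delta=1/(6\sqrt{k_r})$.

At time $b+1$ the policies choose $y$ with probability $(1\pm\alpha y)/2$, where $\alpha^2=\min\{1,\eta n\}$. At other times they act uniformly. Define the classes as in Theorem 5. Then
$$w^\pi_t\rho_t\le2,\qquad\eta(\pi_\pm)\le\alpha^2/n\le\eta,\qquad\mathbb E[\delta_t^2\mid s_t,a_t]\le\sigma^2/4+(\sigma\Delta n)^2\le\sigma^2 .$$
The better policy has return at least $\sigma H\Delta\alpha/4$, which is the stated bound.

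The tuples omit $y$, which is uniform. Their joint law is therefore the same under both signs. Only the last $k_r$ transitions distinguish the signs, and
$$\mathrm{KL}(P_+\|P_-)\le k_r\Delta\ln\frac{1+\Delta}{1-\Delta}\le3k_r\Delta^2=\frac1{12}.$$
Pinsker's inequality and Lemma 4, with $P_0=(P_++P_-)/2$, give probability at least $\frac12-\frac12\sqrt{1/24}>\frac13$.

A loss of order $\sigma H/\sqrt N$ thus needs $k_r=\Omega(N\min\{1,\eta n\})$. The layout also stores at least $N/n$ tuples. The larger of $\min\{1,\eta n\}$ and $1/n$ is at least $\sqrt\eta$. ∎
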